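# Adaptation and Learning over Networks under Subspace Constraints: Centralized Performance without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nassif, Vlaski and Sayed showed that their distributed strategy for learning under subspace constraints attains the centralized steady-state mean-square deviation to first order in the step-size $\mu$. Their theorem requires strong convexity on the subspace and a smooth Hessian. We remove both requirements. For convex costs with Lipschitz gradients and a bounded solution set, and for independent data, we prove that the ratio of the distributed to the centralized deviation is $1+O(\kappa\sqrt\mu)$. Here $\kappa$ is a mixing constant of the network, equal to the inverse spectral gap for symmetric weights. The bound is uniform over the costs, so the minimum may be flat to any order, anisotropic, or non-unique. It is enough that every direction of the subspace be either curved or excited by the gradient noise. We show that the order $\kappa\sqrt\mu$ is optimal, and that without this condition the ratio can tend to infinity.

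## I. Introduction

Consider $N$ agents, where agent $k$ has a parameter vector $w_k$ and a differentiable convex cost $J_k(w_k)$. Let $w=\mathrm{col}\{w_1,\dots,w_N\}\in\mathbb R^M$. The network seeks

$$w^o\in\arg\min_{w\in\mathcal R(U)}J(w),\qquad J(w)\triangleq\sum_{k=1}^NJ_k(w_k),\tag{1}$$

where $U$ is $M\times P$ and $U^\top U=I_P$. Consensus is a special case. We work with real data. Complex data are covered by separating real and imaginary parts.

At time $i$ the agents observe data $\xi_i$ and form stochastic gradients, which we stack into $g(w;\xi_i)$. The strategy of Nassif, Vlaski and Sayed [1], [2] is

$$w_i=A\big(w_{i-1}-\mu\,g(w_{i-1};\xi_i)\big).\tag{2}$$

The combination matrix $A$ has the sparsity pattern of the graph and, with $\Pi\triangleq UU^\top$, satisfies

$$AU=U,\qquad U^\top A=U^\top,\qquad \rho(A-\Pi)<1.\tag{3}$$

The benchmark is the centralized recursion

$$w_i^c=\Pi\big(w^c_{i-1}-\mu\,g(w^c_{i-1};\xi_i)\big),\qquad w_0^c\in\mathcal R(U).\tag{4}$$

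Initial conditions are deterministic. We write $\mathrm{MSD}\triangleq\limsup_i\frac1N\mathbb E\|w_i-w^o\|^2$ and define $\mathrm{MSD}^c$ in the same way. The main theorem of [2] shows that both quantities equal

$$\frac{\mu}{2N}\mathrm{Tr}(H^{-1}\Sigma)+O(\mu^{1+\gamma_m}),\qquad 0<\gamma_m\le\tfrac12,\tag{5}$$

where $H$ and $\Sigma$ are the Hessian and the noise covariance at $w^o$, restricted to the subspace. To first order, therefore, decentralization costs nothing.

This conclusion is reached by linearizing both recursions, and it gives no information when $H$ is singular or does not exist. The earlier consensus analysis [3] and the later work on exact and quantized subspace strategies [4], [5] also rely on strong convexity. So do the recent stationary expansions of Versini, Mangold and Dieuleveut [6] for decentralized stochastic gradient descent. For merely convex costs there are upper bounds on the excess risk [7], but upper bounds do not compare the actual errors of two algorithms. For a single agent, flat minima were examined in [8], [9]. Zhang, Mao and Mukherjee [10] then obtained the scaling limit for costs that have one flatness exponent or are separable.

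We compare (2) and (4) directly, without computing either error. Put

$$B\triangleq A-\Pi,\qquad \kappa\triangleq\sum_{j\ge0}\max\{\|B^j\|,\|B^j\|^2\}.\tag{6}$$

By (3), $\kappa$ is finite, and $\kappa=1/(1-\rho(B))$ if $A$ is symmetric. In Section II we prove that

$$\left|\frac{\mathrm{MSD}}{\mathrm{MSD}^c}-1\right|\le C\kappa\sqrt\mu\qquad\text{whenever }\kappa^2\mu\le\eta_0 .\tag{7}$$

If $\Sigma>0$, neither $C$ nor $\eta_0$ involves any lower bound on curvature. Thus the best relative accuracy that (5) provides for the comparison persists when the MSD is of order $\mu^{1/2}$, $1/\log(1/\mu)$, or $1$. In Section III we show that (7) is sharp. Our conditions on the data are stronger than those of [2] in three respects, listed in Section II-A.

The proof adapts known tools. Steering one process toward another and paying in relative entropy is the method of generalized couplings [11], [12], also called coupling by change of measure [13]. Distances weighted by Lyapunov functions appear in [11], [14], and their use for perturbed Markov chains in [15]. Our moment bound is of the type proved by Pemantle and Rosenthal [16]. Gradient noise may be discrete, in which case it cannot be shifted as Gaussian noise is in [11]–[13]. We steer by reweighting the data instead.

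## II. Stochastic Performance Analysis

Fix a solution $w^o$ of (1). Since $Aw^o=\Pi w^o=w^o$, we may translate so that $w^o=0$ and $J(0)=0$. We write

$$w=Ux+v,\quad x=U^\top w,\qquad w^c=Uy,\qquad f(x)\triangleq J(Ux).$$

Then $f\ge0$, $\nabla f(0)=0$, and (2) becomes

$$x_i=x_{i-1}-\mu U^\top g(w_{i-1};\xi_i),\qquad v_i=B\big(v_{i-1}-\mu g(w_{i-1};\xi_i)\big).\tag{8}$$

### A. Modeling assumptions

The $\xi_i$ are independent and identically distributed, and $\mathbb Eg(w;\xi)=\nabla J(w)$. Define

$$s(w)\triangleq\nabla J(w)-g(w;\xi),\qquad \Sigma\triangleq U^\top\mathbb E[s(0)s(0)^\top]U.$$

**Assumption 1** (Convexity and smoothness). *The solution set of (1) is nonempty and bounded, and for all $w,w'$,*

$$\mathbb E\|g(w;\xi)-g(w';\xi)\|^2\le L\,\langle\nabla J(w)-\nabla J(w'),w-w'\rangle .\tag{9}$$

Condition (9) implies that $J$ is convex with $L$-Lipschitz gradient. It holds whenever $g(\cdot;\xi)$ is the $L$-Lipschitz gradient of a convex loss.

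**Assumption 2** (Moments). *For all $w$,*

$$\big(\mathbb E\|g(w;\xi)\|^8\big)^{1/4}\le\beta V(w),\qquad V(w)\triangleq1+f(x)+\|v\|^2.$$

Condition (9) and Assumption 2 hold for least squares with Gaussian data, and for unregularized logistic and Huber losses with bounded features. They also hold for any convex $J$ with Lipschitz gradient under additive Gaussian noise, because $\|\nabla J(Ux)-\nabla J(0)\|^2\le2Lf(x)$.

**Assumption 3** (Curvature or excitation). *For some $\sigma>0$ and all $x,y$ with $f(x),f(y)\le\sigma$,*

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle+(x-y)^\top\Sigma(x-y)\ge\sigma\|x-y\|^2.\tag{10}$$

Assumption 3 holds in each of the following cases:

- $f$ is strongly convex, as in [2], and $\Sigma$ is arbitrary.
- $\Sigma>0$, and $f$ is any convex function.
- The solution is unique, $f$ is $C^2$ near it, and $H+\Sigma>0$, where $H=\nabla^2f(0)$.

Unlike [2], we require independent data, the mean-square condition (9), and eight moments rather than four. We do not require strong convexity, second derivatives, a unique solution, or noise that is uncorrelated across agents.

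We may assume $L\ge1\ge\sigma$. Unless stated otherwise, constants such as $C$ and $c$ are positive, depend only on $L,\beta,\sigma$, and may change from line to line. We set $\eta\triangleq\kappa^2\mu$, so that $\mu\le\kappa\mu\le\eta$. "Small $\eta$" means that $\eta$ is below such a constant.

### B. Coupled error model

The role played by $\sqrt\mu$ in the strongly convex case is taken by

$$r\triangleq\max\{\|x\|:f(x)\le\mu\},\qquad h\triangleq\mu^2/r^2 .$$

The radius $r$ is finite because the solution set is bounded. Smoothness and convexity give

$$r^2\ge2\mu/L,\qquad h\le L\mu/2,\qquad \|x\|/r\le1+f(x)/\mu.\tag{11}$$

Let $T\triangleq\sum_{j\ge0}(B^j)^\top B^j$, so that $I\le T\le\kappa I$ and $B^\top TB=T-I$. We use the inner-product norm

$$|w|^2\triangleq\|x\|^2+8L\mu\,v^\top Tv .$$

To a pair $(w,w^c)$ we attach the quantities

$$Z\triangleq1+\frac{|w|^2+|w^c|^2}{r^2},\qquad F\triangleq\frac{f(x)+\|v\|^2+f(y)}{\mu},$$

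$$\delta\triangleq\frac{|w-w^c|}{r},\qquad d\triangleq\sqrt{\delta^2+\eta Z}.$$

In one-step inequalities, a prime denotes the value after one iteration, and the expectation is conditional on the current pair.

**Lemma 1** (Drift and moments). *Let (2) and (4) use the same data. Under Assumptions 1 and 2, there are constants $\varepsilon_0$ and $Z_*$ such that, for small $\eta$,*

$$\mathbb EZ'\le Z+h(C-F/8),\tag{12}$$

$$\mathbb E(d')^2\le d^2+C\eta h\,\mathbf 1\{Z\le Z_*\}.\tag{13}$$

*Let $\psi(z,t)=z^p(z+t^2)^{q-p}$ with $1\le q\le p\le4$. For $t\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$\mathbb E\psi(Z',t)\le\psi(Z,t+\varepsilon h)+Ch(1+t^2)^{q-p}\,\mathbf 1\{Z\le Z_*\}.\tag{14}$$

*Moreover,*

$$\sup_i\mathbb EZ_i^{13/4}\le Z_0^{13/4}+C,\qquad\limsup_{i\to\infty}\mathbb EZ_i^{13/4}\le C.\tag{15}$$

*Proof.* See Appendix A.

By (13), sharing the data keeps the two recursions from separating quickly. Without curvature, this estimate does not bring them together. The next lemma does so with a different coupling.

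**Lemma 2** (Contraction by reweighting). *Under Assumptions 1–3 there is a constant $K\ge1$ with the following property. Let $\eta$ be small, $n=\lceil K/h\rceil$, and $Z_0\le Z_*$. Then the laws of $w_n$ and $w_n^c$ have a coupling under which*

$$\mathbb E\big[d_nZ_n^{9/8}\big]\le\tfrac12d_0+C\sqrt\eta .\tag{16}$$

*Proof.* See Appendix B.

### C. Mean-square-error performance

We compare the recursions through functions $\varphi:\mathbb R^M\to\mathbb R$ of the error that satisfy

$$|\varphi(w)-\varphi(w')|\le\|w-w'\|\,(r+\|w\|+\|w'\|).\tag{17}$$

Examples are $\|w\|^2$, the squared error $\|w_k\|^2$ of one agent, and $r$ times any 1-Lipschitz function.

**Theorem 1** (Centralized performance for convex costs). *Under Assumptions 1–3 there are $\eta_0,c,C>0$, depending only on $L,\beta,\sigma$, such that the following holds. For every $A$ satisfying (3), every $\mu$ with $\kappa^2\mu\le\eta_0$, and every $\varphi$ satisfying (17),*

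$$\limsup_{i\to\infty}\big|\mathbb E\varphi(w_i-w^o)-\mathbb E\varphi(w^c_i-w^o)\big|\le C\kappa\sqrt\mu\;r^2.\tag{18}$$

*If $w_0=w_0^c$, the same absolute difference is at most $C\kappa\sqrt\mu\,(r^2+\|w_0-w^o\|^2)$ at every time $i$.*

*If $\|\Sigma\|\ge\sigma$, then $cr^2\le N\cdot\mathrm{MSD}^c\le Cr^2$, and*

$$\left|\frac{\mathrm{MSD}}{\mathrm{MSD}^c}-1\right|\le C\kappa\sqrt\mu .\tag{19}$$

*Proof.* See Appendix C.

The condition $\|\Sigma\|\ge\sigma$ only excludes $\Sigma=0$, since $\sigma$ can always be decreased. When (1) has many solutions, (18) shows that the network spreads its iterates over them in asymptotically the same way as the centralized recursion.

Theorem 1 also turns single-agent asymptotics into network performance expressions.

**Corollary 1** (Closed-form expressions). *Fix $A$ and a problem satisfying Assumptions 1–3, and let $\mu\to0$.*

*(a) If $f$ has a Lipschitz Hessian near $0$ and $H>0$, then*

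$$\mathrm{MSD}=\frac{\mu}{2N}\mathrm{Tr}(H^{-1}\Sigma)+O(\mu^{3/2}).$$

*(b) Suppose that $\liminf_{x\to0}f(x)/\|x\|^m>0$. Suppose also that $y_i$ converges in law to some $Y_\mu$ as $i\to\infty$, and that $\mu^{-1/m}Y_\mu$ converges in law to $Y$. Then*

$$\mathrm{MSD}=\frac{\mu^{2/m}}{N}\big(\mathbb E\|Y\|^2+o(1)\big).$$

*Proof.* See Appendix D.

Part (a) recovers (5), with its best remainder, from local curvature alone.

The two limits assumed in part (b) are proved in [10], under the tail and noise conditions of that paper. The setting there is $\nabla^2f(x)\gtrsim\|x\|^{m-2}I$ and $\nabla f(x)=\nabla f_0(x)+o(\|x\|^{m-1})$ near $0$, with $f_0$ convex and homogeneous of degree $m$. The law of $Y$ is invariant for $dY_t=-\nabla f_0(Y_t)dt+\Sigma^{1/2}dW_t$, where $W$ is a Brownian motion.

For example, let $f_0=a\|x\|^m$ and $\Sigma=\sigma_s^2I$. Then $Y$ has density proportional to $\exp(-2a\|y\|^m/\sigma_s^2)$, and every network satisfying (3) has

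$$\mathrm{MSD}\sim\frac1N\,\frac{\Gamma((P+2)/m)}{\Gamma(P/m)}\left(\frac{\mu\sigma_s^2}{2a}\right)^{2/m}.$$

## III. Sharpness of the Result

Consensus between two agents already shows that the rate in (19) cannot be improved and that Assumption 3 cannot be dropped.

**Theorem 2** (Lower bounds).

*(a) There is a two-agent problem satisfying Assumptions 1–3, with $\Sigma=1$, and there are $c,\eta_1>0$ with the following property. Every $\kappa\ge2$ is realized by a symmetric doubly stochastic $A$ for which*

$$\mathrm{MSD}/\mathrm{MSD}^c\ge1+c\kappa\sqrt\mu\qquad\text{whenever }\kappa^2\mu\le\eta_1 .$$

*(b) There is a two-agent network satisfying Assumptions 1 and 2, with $\Sigma\ne0$, a unique solution, and costs that are analytic near that solution, for which the recursions started at $w^o$ satisfy*

$$\mathrm{MSD}^c=O(\mu),\qquad \mathrm{MSD}\ge c\mu^{4/5}\qquad(\mu\to0).$$

*Proof.* See Appendix E.

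Part (a) concerns the worst case over the class. A fixed problem with more smoothness may have a smaller gap. In part (b), the disagreement between the agents exerts a force of order $\mu^2$ along a direction that has neither curvature nor noise, and the resulting displacement dominates the error.

## IV. Conclusion

Strategy (2) does not need strong convexity to attain centralized performance. It suffices that each direction of the subspace be curved or excited by noise. The relative gap is then at most of order $\kappa\sqrt\mu$, uniformly over the costs, and this order is attained. We have not tried to minimize the number of moments, and we do not treat temporally dependent data.

## Appendix A: Proof of Lemma 1

*Step 1: the noiseless update.* For any vector $u$,

$$(v-\mu u)^\top(T-I)(v-\mu u)\le v^\top Tv-\tfrac12\|v\|^2+3\kappa^2\mu^2\|u\|^2 .$$

Replacing $v$ by $B(v-\mu u)$ therefore changes the second term of $|w|^2$ by at most

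$$-4L\mu\|v\|^2+24L\eta\mu^2\|u\|^2.\tag{20}$$

By convexity and then smoothness,

$$\langle\nabla J(w),Ux\rangle\ge J(w)-\langle\nabla J(w),v\rangle\ge f(x)-\tfrac L2\|v\|^2 .$$

Since $\|\nabla J(w)\|^2\le\beta V(w)$, the point $\bar w=A(w-\mu\nabla J(w))$ satisfies

$$|\bar w|^2\le|w|^2-2\mu f(x)-3L\mu\|v\|^2+C\mu^2V(w)\le|w|^2-\mu\big(f(x)+\|v\|^2\big)+C\mu^2 .$$

The same bound holds for (4), with $v=0$. Hence the value $\bar Z$ after a noiseless step obeys

$$\bar Z\le Z+h(C-F)\le2Z.$$

Factoring $\bar Z^4-Z^4$ gives $\bar Z^4\le Z^4+hZ^3(C-F)$.

*Step 2: the noise.* The noise adds the centered vector $\omega=(\mu/r)\big(As(w),\Pi s(w^c)\big)$ to the scaled pair. By Assumption 2,

$$\mathbb E|\omega|^k\le C\big(h(1+\mu F)\big)^{k/2},\qquad k=2,8.$$

Also $h(1+\mu F)\le CZ$, because $f(x)\le L\|x\|^2/2$ and $T\ge I$. Taylor's formula for $(1+|\cdot|^2)^4$ now yields

$$\mathbb E(Z')^4\le\bar Z^4+C\bar Z^3\,\mathbb E|\omega|^2+C\,\mathbb E|\omega|^8\le Z^4+hZ^3(C-F/2).\tag{21}$$

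*Step 3: other functions of $Z$.* We have

$$\frac{z\,\partial_z\psi}{\psi}=p-(p-q)\frac{z}{z+t^2}\in[1,4].$$

This ratio and $\psi/z^4$ are both nonincreasing in $z$. So $\partial_z\psi/z^3$ is nonincreasing, which means that $\psi$ is a concave function of $z^4$. The tangent inequality and (21) give

$$\mathbb E\psi(Z',t)\le\psi(Z,t)+h\,\partial_z\psi(Z,t)\,(C-F/8).\tag{22}$$

The case $p=q=1$ is (12).

By (11), $8L\mu\,v^\top Tv/r^2\le4L^2\kappa\mu F\le F$. Using (11) again,

$$\sqrt Z\le C(1+F).\tag{23}$$

The last factor in (22) is therefore at most $C_1-c_1\sqrt Z$. Next, $|\partial_t\log\psi|\le3/\sqrt z$, so

$$\psi(z,t+\varepsilon h)\ge\psi(z,t)\big(1-3\varepsilon h/\sqrt z\big).$$

For $\varepsilon\le\varepsilon_0\triangleq c_1/6$ we obtain

$$\mathbb E\psi(Z',t)-\psi(Z,t+\varepsilon h)\le h\,\psi(Z,t)\left(\frac{4C_1}Z-\frac{c_1}{2\sqrt Z}\right).$$

This proves (14) for any constant $Z_*\ge(8C_1/c_1)^2$.

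Take $(p,q)=(4,13/4)$ and iterate (14), using $t=\varepsilon_0h(i-j)$ at step $j$. Then

$$\mathbb EZ_i^{13/4}\le\frac{Z_0^4}{\big(Z_0+(\varepsilon_0hi)^2\big)^{3/4}}+Ch\sum_{l\ge0}\big(1+(\varepsilon_0hl)^2\big)^{-3/4}.$$

The last term is at most $C$, which proves (15).

*Step 4: the distance.* Put

$$\Delta=x-y,\qquad u=\nabla J(w)-\nabla J(Uy),\qquad D=\langle u,U\Delta+v\rangle .$$

By (9), $\|u\|^2\le LD$, and so

$$|\langle u,U\Delta\rangle-D|=|\langle u,v\rangle|\le D/4+L\|v\|^2.\tag{24}$$

For $\mu L\le1/4$, conditions (9) and (24) give

$$\mathbb E\|\Delta'\|^2\le\|\Delta\|^2-2\mu\langle u,U\Delta\rangle+2\mu^2LD\le\|\Delta\|^2-\mu D+2L\mu\|v\|^2.\tag{25}$$

The spare factor 2 in front of $\mu^2LD$ is used in Appendix B. Adding (20), applied to the vector $g(w;\xi)$, we get

$$\mathbb E(\delta')^2\le\delta^2+C\eta hV(w).\tag{26}$$

Since $V(w)\le1+\mu F$, inequalities (12) and (26) imply

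$$\mathbb E(d')^2\le d^2+\eta h(C-F/16).$$

By (23), this gives (13) once $Z_*$ is large enough. ∎

## Appendix B: Proof of Lemma 2

In this appendix $C$ does not depend on $K$, while $C_K$ may. We choose $K$ large first and $\eta$ small afterward. Put

$$a=K^{-2/3},\qquad\lambda=a\mu/r^2\le aL/2,\qquad b=a\sigma h/2 .$$

Note that $\mu\lambda=ah$ and $K\le nh\le2K$.

*Step 1: reweighting the data.* Let $\zeta(\xi)$ be $U^\top s(0)\mathbf 1\{\|s(0)\|\le R\}$ minus its mean, so that $\|\zeta\|\le2R$. By Assumption 2, we can choose the constant $R$ so that

$$\big\|\mathbb E[U^\top s(0)\zeta^\top]-\Sigma\big\|\le\sigma/8.$$

Call a pair $(w,Uy)$ *good* if

$$\Lambda\triangleq f(x)+\langle\nabla f(y),y\rangle+\mu\delta^2\le c_0,$$

where $c_0\le\sigma$ is a small constant. Set $\theta=\lambda\Delta$ at good pairs and $\theta=0$ otherwise. We have

$$f(y)\le\langle\nabla f(y),y\rangle,\qquad\mathbb E\|s(Uy)-s(0)\|^2\le L\langle\nabla f(y),y\rangle,\qquad\|\theta\|\le a\sqrt h\,\delta .$$

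For small $c_0$, it follows that at every good pair (10) applies and

$$\big\|\mathbb E[U^\top s(Uy)\zeta^\top]-\Sigma\big\|\le\sigma/4,\qquad|\langle\theta,\zeta\rangle|\le\tfrac12.\tag{27}$$

Let $\mathsf P$ be the law of the data. At each step the network receives a fresh sample $\xi\sim\mathsf P$. The centralized recursion receives $\hat\xi=\xi$, except with probability $\langle\theta,\zeta(\xi)\rangle_-$. In that case $\hat\xi$ is drawn from the law proportional to $\langle\theta,\zeta\rangle_+\,d\mathsf P$. Since $\mathbb E\zeta=0$, the conditional law of $\hat\xi$ given the past is $(1+\langle\theta,\zeta\rangle)\,d\mathsf P$.

Thus $w_j$ has its true law, while the centralized iterate is steered. In Steps 2 and 3, $y_j$ and $\delta_j$ refer to this steered pair.

*Step 2: contraction at good pairs.* Let $e=g(Uy;\hat\xi)-g(Uy;\xi)$. By construction,

$$\mathbb Ee=-\mathbb E[s(Uy)\zeta^\top]\theta,\qquad\mathbb E\|e\|^2\le2\,\mathbb E\big[|\langle\theta,\zeta\rangle|\,\|s(Uy)\|^2\big]\le C\|\theta\| .$$

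Steering adds $\mu U^\top e$ to $\Delta'$. Hence (25) holds with the additional terms $2\mu\langle U\Delta,\mathbb Ee\rangle+2\mu^2\mathbb E\|e\|^2$.

At a good pair, (10), (24) and the Lipschitz property of $\nabla J$ give

$$\Delta^\top\Sigma\Delta\ge\sigma\|\Delta\|^2-\langle u,U\Delta\rangle-L\|v\|\|\Delta\|\ge\tfrac34\sigma\|\Delta\|^2-\tfrac54D-C\|v\|^2 .$$

Together with (27), this bounds the two additional terms:

$$2\mu\langle U\Delta,\mathbb Ee\rangle\le\mu\lambda\big(-\sigma\|\Delta\|^2+\tfrac52D+C\|v\|^2\big),$$

$$2\mu^2\mathbb E\|e\|^2\le C\mu^2\lambda\|\Delta\|\le\tfrac12\mu\lambda\sigma\|\Delta\|^2+C\lambda\mu^3 .$$

For large $K$ the gain $\lambda$ is small, and therefore

$$\mathbb E\|\Delta'\|^2\le(1-b)\|\Delta\|^2+3L\mu\|v\|^2+C\mu^3 .$$

Now add (20). The remaining term $-L\mu\|v\|^2$ is at most $-8bL\mu\,v^\top Tv$, because $8b\kappa\le1$ for small $\eta$. Combined with (26) at the other pairs, this gives

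$$\mathbb E(\delta')^2\le\big(1-b\,\mathbf 1\{\text{good}\}\big)\delta^2+C\eta hV(w).\tag{28}$$

*Step 3: most pairs are good.* Since $w_j$ has its true law, summing (12) yields

$$h\sum_{j<n}\mathbb E\big[f(x_j)+\|v_j\|^2\big]\le CK\mu.\tag{29}$$

From (28) and (29),

$$\mathbb E\delta_j^2\le\delta_0^2+CK\eta\qquad(j\le n),\tag{30}$$

and $\delta_0^2\le2Z_*$. The density of $\hat\xi$ is at most $3/2$, so expanding the square gives

$$\mathbb E\|y'\|^2\le\|y\|^2-\mu\langle\nabla f(y),y\rangle+C\mu^2+C\mu\|\theta\|\|y\|.\tag{31}$$

The last term is at most $C\mu^2\delta(\delta+\|x\|/r)$. By (15) and (30), its mean is at most $C_K\mu^2$. Sum (31), use $\|y_0\|^2\le Z_*r^2\le Z_*n\mu^2$, and combine with (29) and (30). The result is

$$\sum_{j<n}\mathbb E\Lambda_j\le C_Kn\mu.$$

Let $\nu_j$ count the good times before $j$, and let $\mathcal G=\{\nu_n\ge n/2\}$. Markov's inequality gives

$$\mathbb P(\mathcal G^c)\le C_K\mu.\tag{32}$$

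Applying (28) and (29) to $(1-b)^{-\nu_j}\delta_j^2$ shows that its mean at time $n$ is at most $\delta_0^2+C_K\eta$. Consequently,

$$\mathbb E[\delta_n^2\mathbf 1_{\mathcal G}]\le\exp(-\sigma K^{1/3}/4)\,\delta_0^2+C_K\eta.\tag{33}$$

*Step 4: restoring the true law.* Let $\hat\pi$ and $\pi$ be the densities, with respect to a common measure, of the steered and the true centralized iterate at time $n$. Both iterates are the same function of their data sequences.

Given the joint past, the relative entropy of $\hat\xi$ with respect to $\mathsf P$ is at most $\mathbb E\langle\theta,\zeta\rangle^2\le Ca^2h\delta^2$. By convexity, conditioning only on the earlier $\hat\xi$'s does not increase its mean. The chain rule, data processing and (30) therefore give

$$\mathsf H^2\triangleq\int\big(\sqrt{\hat\pi}-\sqrt\pi\big)^2\le\mathrm{KL}(\hat\pi\,\|\,\pi)\le CK^{-1/3}\delta_0^2+C_K\eta.\tag{34}$$

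Keep the steered endpoint with probability $\min\{1,\pi/\hat\pi\}$. Otherwise replace it by a sample with density proportional to $(\pi-\hat\pi)_+$. Call the replacement event $\mathcal F$. This produces a coupling of the true laws, and $Z_n,\delta_n,d_n$ now refer to it.

Put $Z^w=1+|w_n|^2/r^2$ and $Z^y=1+\|y_n\|^2/r^2$. By (15), both have moments of order $13/4$ bounded by $C$. So does $Z_n\le Z^w+Z^y$.

The inequality $(1-t)_+\le2|1-\sqrt t|$ shows that

$$\int(1-\pi/\hat\pi)_+^2\,\hat\pi\le4\mathsf H^2,\qquad\int(1-\hat\pi/\pi)_+^2\,\pi\le4\mathsf H^2 .$$

Apply Cauchy–Schwarz, using the first bound for $Z^w$ and the second for $Z^y$. Since $\delta_n^2\le2Z_n$,

$$\mathbb E\big[\delta_nZ_n^{9/8}\mathbf 1_{\mathcal F}\big]\le C\,\mathbb E\Big[\big((Z^w)^{13/8}+(Z^y)^{13/8}\big)\mathbf 1_{\mathcal F}\Big]\le C\mathsf H .$$

Outside $\mathcal F$, $\delta_n$ equals its steered value. On $\mathcal F^c\cap\mathcal G$ we use Cauchy–Schwarz and (33). On $\mathcal F^c\cap\mathcal G^c$ we use Cauchy–Schwarz, (30), (32), and Hölder's bound

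$$\mathbb E[Z_n^{9/4}\mathbf 1_{\mathcal G^c}]\le C\,\mathbb P(\mathcal G^c)^{4/13}.$$

Finally, $d_n\le\delta_n+\sqrt{\eta Z_n}$. Altogether,

$$\mathbb E\big[d_nZ_n^{9/8}\big]\le C\Big(K^{-1/6}+\exp(-\sigma K^{1/3}/8)+(C_K\mu)^{2/13}\Big)\delta_0+C_K\sqrt\eta .$$

Choose $K$, and then the bound on $\eta$, so that the coefficient of $\delta_0$ is at most $1/2$. Since $\delta_0\le d_0$, this proves (16). ∎

## Appendix C: Proof of Theorem 1

*Step 1: the subspace component.* Fix $K$ and $n$ as in Lemma 2, and let $\varepsilon=\min\{\varepsilon_0,1/(2K)\}$, so that $\varepsilon hn\le1$. Define

$$\Phi_k(z)=z^{9/8}\big(z+(\varepsilon hk)^2\big)^{-5/8},\qquad\gamma_k=\Phi_k(1).$$

The sequence $\gamma_k$ decreases. For $z\ge1$ we have

$$\gamma_k\le\Phi_k(z)\le\min\{\gamma_kz^{9/8},\sqrt z\},\qquad\gamma_{k-n}\le2\gamma_k\ \ (k\ge n),\qquad h\sum_{k\ge1}\gamma_k\le C.\tag{35}$$

For recursions started from $(w,Uy)$, let

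$$G_k(w,y)=r^{-2}\big(\mathbb E\varphi(Ux_k)-\mathbb E\varphi(Uy_k)\big).$$

This quantity depends only on the two marginal laws. By the Markov property, $G_k(w,y)=\mathbb EG_{k-j}(w_j,y_j)$ under any coupling of the laws at time $j$.

We prove by induction on $k$ that, for suitable constants $C_2,C_3$ and all starting pairs,

$$|G_k|\le C_2\Big(d\,\Phi_k(Z)+C_3\sqrt\eta\;h\sum_{l=1}^k\gamma_l\Big).\tag{36}$$

Suppose first that $k\le n$, and use shared data. By (17), $|G_k|\le2\,\mathbb E[d_k\sqrt{Z_k}]$. By (12), (13) and $d^2\ge\eta$, we have $\mathbb Ed_k^2\le Cd^2$ and $\mathbb EZ_k\le CZ$. Since $\Phi_k(Z)\ge\sqrt Z/2$ in this range, (36) holds for a large $C_2$.

Suppose next that $k>n$ and $Z>Z_*$. Take one step with shared data. Cauchy–Schwarz, (13), and (14) with $(p,q)=(9/4,1)$ give

$$\mathbb E[d'\,\Phi_{k-1}(Z')]\le d\,\Phi_k(Z).$$

So (36) for $k-1$ implies (36) for $k$.

Suppose finally that $k>n$ and $Z\le Z_*$. Take $n$ steps with the coupling of Lemma 2. By (16) and (35),

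$$\mathbb E[d_n\Phi_{k-n}(Z_n)]\le2\gamma_k\big(\tfrac12d+C\sqrt\eta\big)\le d\,\Phi_k(Z)+2C\gamma_k\sqrt\eta .$$

Since $h\sum_{l=k-n+1}^k\gamma_l\ge\gamma_k$, inequality (36) for $k-n$ implies (36) for $k$ when $C_3\ge2C$. This completes the induction.

By (35) and (36), $\limsup_k|G_k|\le C\sqrt\eta$. If $w_0=w_0^c$, then $d_0=\sqrt{\eta Z_0}$, and so $\sup_k|G_k|\le C\sqrt\eta\,Z_0$.

*Step 2: the orthogonal component.* Write $\|\cdot\|_2$ for the root-mean-square norm. By (8) and Assumption 2,

$$\|v_i\|_2\le\|B^iv_0\|+C\mu\sum_{j=1}^i\|B^j\|\big(1+\|x_{i-j}\|_2+\|v_{i-j}\|_2\big).$$

By (15), these norms are bounded in $i$, and $\limsup_i\|x_i\|_2\le Cr$. Since $\kappa\mu$ is small, the terms in $v$ can be absorbed on the left. With (11), this gives

$$\limsup_i\|v_i\|_2\le C\kappa\mu(1+r)\le C\sqrt\eta\,r.\tag{37}$$

If $w_0=w_0^c$, then $v_0=0$ and $\sup_i\|x_i\|_2\le Cr\sqrt{Z_0}$. The same argument gives $\sup_i\|v_i\|_2\le Cr\sqrt{\eta Z_0}$.

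By (17),

$$\mathbb E|\varphi(w_i)-\varphi(Ux_i)|\le\|v_i\|_2\big(r+2\|x_i\|_2+\|v_i\|_2\big).$$

Together with Step 1, this proves (18) and the bound at every time.

*Step 3: the size of the centralized error.* The upper bound follows from (15). For the lower bound, assume $\|\Sigma\|\ge\sigma$. We first find a unit vector $e$ and a radius $r_1\ge cr$ such that

$$f(r_1e)\le\mu,\qquad e^\top\Sigma e\ge\sigma/2.\tag{38}$$

If $r^2\le8\mu/\sigma$, take a leading eigenvector of $\Sigma$ and $r_1=\sqrt{2\mu/L}$. Otherwise take $r_1=r$ and $e$ with $f(re)\le\mu$. For $x=re/2$, convexity gives $\langle\nabla f(x),x\rangle\le f(2x)-f(x)\le\mu$. Then (10) with $y=0$ yields $e^\top\Sigma e\ge\sigma-4\mu/r^2\ge\sigma/2$.

Fix $m_0>0$ with $m_0^2>\limsup_i\mathbb E\|y_i\|^2$. Let $\ell=C_4m_0$, where $C_4$ is a large constant. Let $\chi$ be convex, with $\chi'$ increasing linearly from $0$ to $1$ on $[-\ell,\ell]$ and constant on each side of this interval. Put $t_i=e^\top y_i$, and let $I_i$ be the indicator that $|t_i|,|t_{i+1}|\le\ell$. Then

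$$\chi(t_{i+1})\ge\chi(t_i)+\chi'(t_i)(t_{i+1}-t_i)+\frac{(t_{i+1}-t_i)^2I_i}{4\ell}.\tag{39}$$

Let $\alpha_i=\mathbb E\langle\nabla f(y_i),y_i\rangle$. By (31) with $\theta=0$, the upper limit of the time averages of $\alpha_i$ is at most $C\mu$.

Convexity and (38) give $r_1\langle\nabla f(y),e\rangle\le\mu+\langle\nabla f(y),y\rangle$. So the linear term in (39) has mean at least $-\mu(\mu+\alpha_i)/r_1$.

By (9), $(t_{i+1}-t_i)/\mu$ differs from $\tau=e^\top U^\top s(0)$, evaluated at $\xi_{i+1}$, by a variable of mean square at most $L\alpha_i$. For large $i$,

$$\mathbb E\tau^2\ge\sigma/2,\qquad\mathbb E\tau^4\le C,\qquad\mathbb P(I_i=0)\le2/C_4^2.$$

A large $C_4$ therefore ensures $\mathbb E[\tau^2I_i]\ge\sigma/4$, and hence

$$\mathbb E[(t_{i+1}-t_i)^2I_i]\ge\mu^2(\sigma/8-L\alpha_i).$$

Take expectations in (39) and average over time. Since $\mathbb E\chi(t_i)$ is bounded,

$$\frac{\sigma/8-C\mu}{4\ell}\le\frac C{r_1}.$$

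Thus $m_0\ge cr$, and $N\cdot\mathrm{MSD}^c\ge cr^2$. Inequality (19) now follows from (18) with $\varphi=\|\cdot\|^2$. ∎

## Appendix D: Proof of Corollary 1

Implied constants here may depend on the fixed problem and on $A$.

(a) We have $r^2=O(\mu)$, so (15) gives $\mathbb E\|y_i\|^4=O(\mu^2)$ for large $i$. The expansion $\nabla f(y)=Hy+O(\|y\|^2)$ holds globally, because $\nabla f$ is Lipschitz. By (9), the covariance of $U^\top s(Uy)$ is $\Sigma+O(\|y\|+\|y\|^2)$. For large $i$, the matrix $X_i=\mathbb Ey_iy_i^\top$ therefore satisfies

$$X_{i+1}=(I-\mu H)X_i(I-\mu H)+\mu^2\Sigma+O(\mu^{5/2}).$$

Iterating gives

$$\limsup_i\mathrm{Tr}X_i=\mu\,\mathrm{Tr}\big((2H-\mu H^2)^{-1}\Sigma\big)+O(\mu^{3/2}).$$

Now apply (18).

(b) Here $r=O(\mu^{1/m})$. By (15), the squared norms are uniformly integrable in each of the two limits. So $\mu^{-2/m}\lim_i\mathbb E\|y_i\|^2\to\mathbb E\|Y\|^2$, and (18) completes the proof. ∎

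## Appendix E: Proof of Theorem 2

(a) Take two scalar agents with $U=(1,1)^\top/\sqrt2$. Let $A=\Pi+\varrho(I-\Pi)$, where $\varrho=1-1/\kappa\ge1/2$. Let $f(t)=t^2/2$ for $t\ge0$ and $f(t)=t^2$ for $t<0$. Set

$$J_1(w_1)=f(\sqrt2\,w_1)+\alpha w_1/\sqrt2,\qquad J_2(w_2)=-\alpha w_2/\sqrt2 ,$$

and give the agents independent additive standard Gaussian gradient noises.

In the coordinates $x=(w_1+w_2)/\sqrt2$ and $v=(w_1-w_2)/\sqrt2$, we have $J=f(x+v)+\alpha v$. Assumptions 1–3 hold, $\Sigma=1$, and $r^2=2\mu$. With independent standard normal variables $s$ and $\tilde s$, the recursions are

$$x'=x-\mu\nabla f(x+v)+\mu s,\qquad v'=\varrho\big(v-\mu\nabla f(x+v)-\mu\alpha+\mu\tilde s\big),$$

$$y'=y-\mu\nabla f(y)+\mu s .$$

The last recursion does not involve $\alpha$. It contracts by the factor $1-\mu$, so its law and its first two moments converge. In the limit $\mathbb E\nabla f(y)=0$. This means $\mathbb Ey_+=2\mathbb Ey_-$, and so $\mathbb Ey=\mathbb E|y|/3$.

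Theorem 1 and (15), applied with $\alpha=0$, give $c\mu\le\mathbb Ey^2\le C\mu$ and $\mathbb Ey^4\le C\mu^2$. By Hölder's inequality, $\mathbb Ey\ge c\sqrt\mu$. These constants are absolute.

Let $m_1=\alpha\varrho\kappa\mu$. Then

$$(v+m_1)'=\varrho\big(v+m_1-\mu\nabla f(x+v)+\mu\tilde s\big).$$

For fixed $\alpha$ and small $\eta$, (15) and (37) give $\limsup_i\|\nabla f(x_i+v_i)\|_2\le1$. Hence $\limsup_i\|v_i+m_1\|_2\le2\kappa\mu$.

The variable $z=x-m_1-y$ obeys $|z'|\le(1-\mu)|z|+2\mu|v+m_1|$. So $\limsup_i\|z_i\|_2\le4\kappa\mu$. Since $x^2\ge y^2+2y(m_1+z)$,

$$\liminf_i\big(\mathbb Ex_i^2-\mathbb Ey_i^2\big)\ge(c\alpha-C)\,\kappa\mu^{3/2},$$

with absolute $c$ and $C$. Fix $\alpha$ large and divide by $\mathbb Ey^2\le C\mu$.

(b) Each of two agents holds $(a,b,t)\in\mathbb R^3$. The constraint is consensus, and $A=\Pi+\frac12(I-\Pi)$.

Let $\phi$ be even and convex, with Lipschitz derivative and $\phi(a)=a^6$ for $|a|\le1$. Let $\chi(z)=z$ for $z\ge1/2$, and $\chi(z)=z^2+1/4$ for $0\le z\le1/2$. Define

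$$\Psi(a,b)=\chi\Big(\sqrt{(1+a)^2+b^2}\Big)-(1+a)\ge0,$$

$$J_{1,2}=\phi(a)+\Psi(a,b)\pm b+t^2/2 .$$

Add independent standard Gaussian noise to the $t$-components of the gradients only. The costs are convex with Lipschitz gradients, so (9) and Assumption 2 hold. The unique solution is $0$, and the costs are analytic near it.

Started at $0$, the centralized recursion keeps $a=b=0$. Its $t$-component is a linear recursion with variance $O(\mu)$, so $\mathrm{MSD}^c=O(\mu)$.

In the network, symmetry gives $a_1=a_2=a$ and $b_1=-b_2=b$, where

$$a'=a-\mu\,\partial_a\phi-\mu\,\partial_a\Psi,\qquad b'=\tfrac12\big(b-\mu-\mu\,\partial_b\Psi\big).$$

For $a\ge0$ and $b\le0$,

$$b\le\partial_b\Psi\le0,\qquad-\partial_a\Psi=1-\frac{1+a}{\sqrt{(1+a)^2+b^2}}\ge0 .$$

For small $\mu$, induction shows that $a'\ge a/2\ge0$ at every step, and that $-2\mu\le b\le-\mu/4$ after the first step. From then on, $-\partial_a\Psi\ge c_2\mu^2$ whenever $a\le1$, for an absolute $c_2>0$.

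Put $a_*=(c_2\mu^2/12)^{1/5}$. While $a\le a_*$, each step increases $a$ by at least $c_2\mu^3/2$. From above $a_*$, one step cannot take $a$ below $a_*/2$. Thus $a$ eventually stays at or above $a_*/2$, and $\mathrm{MSD}\ge a_*^2/4=c\mu^{4/5}$. ∎
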